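# BREAKDOWN POINTS AND QUERY COMPLEXITY OF ROBUST FEATURE SCREENING FOR GAUSSIAN SINGLE INDEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many statistics a screening procedure must evaluate to be both link-free and robust. The setting is a single index model with $p$ independent standard normal covariates, at most $s$ of them active, and $s\to\infty$. The link is fixed and unknown, with generative exponent $k$, and a fraction $\varepsilon$ of the observations are outliers. When only responses are contaminated, we find for each $r<k$ the exact asymptotic level, a constant times $s^{-(k-r)/2}$, at which a search over sets of $r$ covariates breaks down. Above it, outliers can make the response nearly independent of every $r$ covariates in a model with equal coefficients. Below it, a procedure that evaluates $p^rs^{O(1)}$ averages is consistent for every $s$-sparse index, using $s^k\log p$ observations up to powers of $\log s$. Suppose that $\log s=o(\log p)$ and $\varepsilon=s^{-\kappa}$, where $2\kappa>0$ is not an integer. Under a mild noise condition, the necessary and sufficient number of statistical queries of tolerance $s^{-O(1)}$ is then $p^{r+o(1)}$ with $r=\max(1,\lceil k-2\kappa\rceil)$. When covariates can be contaminated too, the exponent is $\max(1,2\lceil k/2-\kappa\rceil)$. The lower bounds concern statistical queries and stepwise screening, not unrestricted running time.

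**Key words and phrases:** Breakdown point, generative exponent, Huber contamination, single index models, statistical queries, sure screening property, ultrahigh dimensionality.

## 1. Introduction

Let $Y$ be a response and $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ a covariate vector. The conditional distribution-based single index model is

$$F(y\mid\mathbf x)=F(y\mid\mathbf x^{\mathrm T}\boldsymbol\beta),\qquad y\in\mathbb R,\tag{1.1}$$

where the link $F$ is unknown. The active set $\mathcal A=\{j:\beta_j\ne0\}$ has at most $s$ elements, and $p$ may be exponentially large in a power of $s$.

Independence screening (Fan and Lv (2008); Li, Zhong, and Zhu (2012)) reduces such a problem to moderate size by computing one statistic per covariate. Zhong et al. (2016) developed a version for (1.1), DC-RoSIS, which ranks covariates by their distance correlation with the ranks of the response. They follow it with penalized linear quantile regression. Their screening step is meant to be free of the link, resistant to outliers, and linear in $p$ in its cost. For outliers in the covariates, they suggest replacing the covariates by ranks as well. Their theory allows heavy-tailed responses, but it assumes that a marginal signal is present in the observed data.

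We ask when these three aims are compatible, and what robustness costs when they are not. Write $P$ for the law of $(Y,\mathbf x)$ under (1.1). Following Huber (1964), we observe data from

$$Q=(1-\varepsilon)P+\varepsilon H\tag{1.2}$$

with $H$ unknown, and we distinguish two cases.

**(R)** *Response contamination.* The law of $\mathbf x$ is the same under $H$ and $P$. The outlying responses may depend on $\mathbf x$ in any way.

**(J)** *Joint contamination.* The law $H$ is arbitrary.

We answer the question for independent standard normal covariates, a fixed link and large $s$. The answer depends on the generative exponent $k$ of Damian et al. (2024), the lowest degree of a polynomial in the index that is correlated with some function of $Y$. A term of degree $k$ can involve fewer than $k$ covariates. For equal coefficients, the terms that involve at most $r$ covariates have total size of order $s^{-(k-r)/2}$. They make cheap screening possible, and we show that a proportionate fraction of outliers can cancel all of them.

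Under (R), we find the level at which this happens for each $r<k$, including its constant. As $\varepsilon$ crosses that level, the number of statistical queries required rises from $p^r$ to $p^{r+1}$, up to powers of $s$. The sample size of our procedure stays at $s^k\log p$, up to logarithms of $s$. Under (J), the exponent of $p$ instead runs through $1,2,4,6,\ldots$, and we locate the transitions up to logarithmic factors. In particular, even the linear model requires about $p^2$ queries once $\varepsilon\ge s^{-1/2}(\log s)^2$. The query lower bounds assume a mild noise condition and a tolerance that is inverse polynomial in $s$.

Without contamination, Chen et al. (2025) showed that about $s^k$ observations are sufficient for sparse Gaussian single index models with $s=o(\sqrt p)$, and necessary for efficient statistical query algorithms. Joshi, Misiakiewicz, and Srebro (2024) characterized the exponent of $p$ in the query complexity of a fixed law with boundedly many active covariates. Our counting argument, like theirs, goes back to Blum et al. (1994). Hiding a signal by matching moments is a standard source of lower bounds (Diakonikolas, Kane, and Stewart (2017)). Dachman-Soled et al. (2015) combined it with $L_1$ duality on the Boolean cube, where the degree of a term equals the number of its variables. The transitions found here arise because these two numbers differ for normal covariates.

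Robust sparse estimation in polynomial time was studied by Balakrishnan et al. (2017). The quadratic cost in $p$ of such methods is addressed by Pensia (2024) and Iakovidis and Pensia (2026). Diakonikolas et al. (2026) studied case (R) for linear regression, and Das, Chatterjee, and Batra (2026) studied robust recovery in single index models. We know of no earlier result that gives the exponent of $p$ as a function of the link, the sparsity and the contamination level.

Section 2 contains the lower bounds, and Section 3 gives a procedure that attains them. Examples are in Section 4, and limitations are discussed in Section 5. All proofs are in the Appendix.

## 2. Breakdown of Low Order Screening

### 2.1. The setting

Put $Z=\mathbf x^{\mathrm T}\boldsymbol\beta$. We use two conditions.

**(C1)** $\mathbf x\sim N(\mathbf 0,\mathbf I_p)$, $\|\boldsymbol\beta\|=1$ and $|\mathcal A|\le s\le p$. The link does not change with $s$ or $p$, and $Y$ is not independent of $Z$.

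**(C2)** The law of $(Y,Z)$ has a density $\Lambda$ with respect to the product of its marginals, and $E_P(\Lambda^{t_0})<\infty$ for some $t_0>0$.

Condition (C1) places no smoothness, monotonicity or moment restriction on the link. Condition (C2) is needed only for the query lower bound. It holds if $Y$ takes finitely many values. By Hölder's inequality, it also holds if the conditional density of $Y$ is bounded and $E|Y|^c<\infty$ for some $c>0$, which allows Cauchy errors.

Let $\mathrm{He}_m$ be the monic Hermite polynomial of degree $m$, and let $h_m=\mathrm{He}_m/\sqrt{m!}$. Define

$$\zeta_m(Y)=E_P\{h_m(Z)\mid Y\},\qquad k=\min\{m\ge1:\zeta_m\neq0\},\qquad\Gamma=E_P|\zeta_k(Y)|.$$

Under (C1), $k$ is finite because the Hermite polynomials are complete. Every positive integer occurs as $k$ for some link (Damian et al. (2024)). If $k\ge2$, then $E_P(\mathbf x\mid Y)=\mathbf 0$. Jensen's inequality then shows that the zero slope minimizes the linear quantile risk at every level.

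The breakdown points involve one more constant. For a multi-index $\nu=(\nu_1,\nu_2,\ldots)$, write

$$|\nu|=\sum_a\nu_a,\qquad\langle\nu\rangle=\sum_aa\nu_a,\qquad c_\nu=\Big\{\langle\nu\rangle!\Big/\prod_a(a!)^{\nu_a}\Big\}^{1/2}.$$

Given $1\le r\le k$, put $d=k-r+1$. Let $c^*_\nu=c_\nu$ if $|\nu|=r$ and $\langle\nu\rangle=k$, and let $c_\nu^*=0$ otherwise. With $\mathbf G\sim N(\mathbf 0,\mathbf I_d)$ and $\mathrm{He}_\nu(\mathbf G)=\prod_a\mathrm{He}_{\nu_a}(G_a)$, define

$$b_{k,r}=\max\Big\{\sum_{1\le|\nu|\le r}\theta_\nu c^*_\nu:\ E\Big|\sum_{1\le|\nu|\le r}\theta_\nu\mathrm{He}_\nu(\mathbf G)\Big|\le1\Big\},\qquad\varepsilon_r=b_{k,r}\,\Gamma\,s^{-(k-r)/2}.\tag{2.1}$$

This is a finite dimensional problem that does not involve the link. Averaging over sign changes of the $G_a$ gives $b_{k,1}=\sqrt{\pi/2}$ and $b_{3,2}=\sqrt3\pi/2$.

Throughout, $\varepsilon\le1/2$, and $\gamma\in(0,1)$ and $L\ge1$ are arbitrary fixed numbers. The constants $C,c>0$, and the meaning of "large $s$", depend only on the link, $\gamma$ and $L$. We write $\mathcal N$ for the standard normal law in any dimension, and $P_Y,Q_Y$ for the marginal laws of $Y$.

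### 2.2. The breakdown property

**Theorem 1 (Breakdown).** *Suppose (C1) holds, $|\mathcal A|=s$, and $\beta_j=s^{-1/2}$ on $\mathcal A$. Consider either of the following cases.*

*(a) Contamination (R), $1\le r<k$ and $\varepsilon\ge(1+\gamma)\varepsilon_r$.*

*(b) Contamination (J), $r\le k$ odd and $\varepsilon\ge s^{-(k-r+1)/2}(\log s)^{k+1}$.*

*For large $s$ there is a law $Q$ of the form (1.2) such that*

$$d_{\mathrm{TV}}\big\{\text{law of }(Y,\mathbf x_T)\text{ under }Q,\ Q_Y\otimes\mathcal N\big\}\le s^{-L}\quad\text{whenever }|T|\le r.\tag{2.2}$$

*Under $Q$, the vector $\mathbf x_{\mathcal A^c}$ is standard normal and independent of $(Y,\mathbf x_{\mathcal A})$.*

The conclusion concerns the whole law of $(Y,\mathbf x_T)$, so no choice of dependence measure avoids it.

Call a procedure *stepwise of order $r$* if each step picks a new ordered $r$-tuple of distinct covariates that maximizes a utility, with ties broken at random. The utility may be any function of the responses, the data columns already picked, and the columns of the tuple. It may not use the labels of the columns. With $r=1$, this class includes forward regression, DC-RoSIS, and the version of DC-RoSIS based on ranks of the covariates.

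**Corollary 1.** *Apply $K$ steps of a stepwise procedure of order $r$ to $n$ independent observations from the law in Theorem 1, with $p>s$. The probability that it picks any active covariate is at most $s^r\{rK/(p-s)+ns^{-L}\}$.*

Since $L$ is arbitrary, the bound can be made to vanish whenever $n$ and $K$ are polynomial in $s$ and $\log s=o(\log p)$.

A procedure could also use statistics that involve all covariates at once. We cover these through the statistical query model of Kearns (1998). A *query of tolerance $\tau$* is a measurable function $\varphi(Y,\mathbf x)$ with $|\varphi|\le1$. Its answer may be any number within $\tau$ of $E_Q\varphi$. Queries may be adaptive and randomized, and computation between them is unrestricted. Averages over order $\tau^{-2}\log p$ observations give this accuracy for polynomially many fixed queries.

**Theorem 2 (Query Lower Bound).** *Suppose (C1) and (C2) hold and $s$ is large. Let $r$ and $\varepsilon$ be as in Theorem 1(a) or (b), or let $r=0$ and $\varepsilon\ge0$. Suppose a procedure makes at most $N$ queries of tolerance $s^{-L}$, and returns a set $\widehat{\mathcal A}$ of size at most $K$ and a unit vector $\widehat{\boldsymbol\beta}$. Then there are $\boldsymbol\beta$, $H$ and valid answers for which*

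$$E\big\{\|\boldsymbol\beta_{\widehat{\mathcal A}}\|^2+(\widehat{\boldsymbol\beta}^{\mathrm T}\boldsymbol\beta)^2\big\}\le\frac{K+s}{p}+\frac{Ns^C}{p^{r+1}}.$$

The first term is what random guessing achieves. The bound holds even if the link is known.

## 3. Robust Screening Based on Hermite Moments

### 3.1. The methodology

For $\alpha\in\mathbb N^p$, let $h_\alpha(\mathbf x)=\prod_jh_{\alpha_j}(X_j)$. The *degree* of $\alpha$ is $|\alpha|=\sum_j\alpha_j$, and its *order* is the size of its support.

The inputs are $s$, the type of contamination, an order $r$, an accuracy $\delta\in[s^{-L},1/\log s]$, and $k$. Nothing else about the link is used. Put $\ell=\log s$, and let $\bar{\mathbf x}$ be $\mathbf x$ with each coordinate clipped to $[-\ell,\ell]$. Define

$$\mathcal Y=\{i/\ell:i\in\mathbb Z,\ |i|\le\ell^2\}\cup\{\infty\},\qquad J=|\mathcal Y|,\qquad\lambda=\delta s^{-k/2}/J,\qquad N_0=\lceil\lambda^{-5}\rceil.$$

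For a weight function $w$ with values in $[0,1]$, the utilities are

$$\omega(y,\alpha)=E_Q\{w(Y,\mathbf x)\mathbf 1(Y\le y)h_\alpha(\bar{\mathbf x})\},\qquad y\in\mathcal Y,\quad1\le|\alpha|\le2k^2.$$

For large $s$ the integrand is bounded by $K_0=\ell^{2k^2+1}$. One query of tolerance $\lambda/(4K_0)$ therefore gives an estimate $\widehat\omega$ with error at most $\lambda/4$. We call $\alpha$ *flagged* at $y$ if $|\widehat\omega(y,\alpha)|>\lambda$.

**Step 1 (Search).** Start with $w=1$. Estimate the utilities of all $\alpha$ of order at most $r$. If $N_0$ or more are flagged at some $y$, choose $N_0$ of them and form

$$\Phi=N_0^{-1}\sum_\alpha\operatorname{sign}\{\widehat\omega(y,\alpha)\}\mathbf 1(Y\le y)h_\alpha(\bar{\mathbf x}).$$

Then replace $w$ by $w\mathbf 1(\Phi\le\lambda/4)$ and repeat. Otherwise, let $V$ be the union of the supports of all flagged $\alpha$.

**Step 2 (Completion).** Under (R), take $w=1$ and estimate the utilities of all $\alpha$ of degree $k$ with $\sum_{j\notin V}\alpha_j=1$. Add the supports of the flagged ones to $V$ to obtain $\widehat{\mathcal A}$. Under (J), put $\widehat{\mathcal A}=V$.

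**Step 3 (Estimation).** Let $\boldsymbol\xi$ be the vector of all $h_\alpha(\bar{\mathbf x})$ of degree $k$ with support in $\widehat{\mathcal A}$, and reset $w=1$. Under (J), first repeat the following operation. Estimate $E_Q(w\boldsymbol\xi\boldsymbol\xi^{\mathrm T})$ to within 1 in operator norm. If the estimate has an eigenvalue above 5, with unit eigenvector $\mathbf v$, multiply $w$ by $1-(\mathbf v^{\mathrm T}\boldsymbol\xi)^2/K_1$, where $K_1=|\widehat{\mathcal A}|^kK_0^2$. Stop when there is no such eigenvalue.

In both cases, let $\mathbf t_y$ have entries $\widehat\omega(y,\alpha)\mathbf 1\{|\widehat\omega(y,\alpha)|>\lambda\}$, indexed as $\boldsymbol\xi$ is. Choose $y$ to maximize $\|\mathbf t_y\|$. Form a symmetric $k$-tensor by placing $t_{y,\alpha}(\alpha!/k!)^{1/2}$ in the $k!/\alpha!$ positions that correspond to $\alpha$. Let $\widehat{\boldsymbol\beta}$ be the leading left singular vector of its $|\widehat{\mathcal A}|\times|\widehat{\mathcal A}|^{k-1}$ unfolding, padded with zeros. If $\widehat{\mathcal A}$ is empty, return any unit vector.

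The reweighting in Steps 1 and 3 follows the filtering idea of Diakonikolas et al. (2017). In Step 1 it prevents outlying covariates from flooding the list with false positives.

### 3.2. Sure screening property

Write $\operatorname{err}(\widehat{\boldsymbol\beta})=\min_\pm\|\widehat{\boldsymbol\beta}\pm\boldsymbol\beta\|$. The next two theorems hold for all $\boldsymbol\beta$ allowed by (C1), all $H$ of the stated type, and all valid answers.

**Theorem 3 (Response Contamination).** *Suppose (C1) and (R) hold and $s$ is large. Assume either $1\le r<k$ and $\varepsilon\le(1-\gamma)\varepsilon_r$, or $r=k$ and $\varepsilon\le\bar\varepsilon$, where $\bar\varepsilon>0$ depends only on the link. The procedure makes at most $p^rs^C$ queries, in three rounds, of tolerance $\delta s^{-k/2}\ell^{-C}$. Its output satisfies $|\widehat{\mathcal A}|\le\delta^{-2}s^k\ell^C$ and*

$$\|\boldsymbol\beta_{\widehat{\mathcal A}^c}\|+\operatorname{err}(\widehat{\boldsymbol\beta})\le C(\varepsilon+\delta).$$

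*In particular, $\mathcal A\subseteq\widehat{\mathcal A}$ if $\min_{j\in\mathcal A}|\beta_j|>C(\varepsilon+\delta)$.*

Theorems 1 and 3 identify $\varepsilon_r$ as the asymptotic breakdown point of a search of order $r$, in the worst case over $s$-sparse indices. No marginal signal condition is assumed.

**Theorem 4 (Joint Contamination).** *Suppose (C1) and (J) hold, $s$ is large and $\delta=1/s$. Let $r=1$, or let $r$ be even with $2\le r\le k+1$. Put $\varepsilon_1^*=s^{-k/2}\ell^{-k}$, and $\varepsilon_r^*=s^{-\max(k-r,0)/2}$ for even $r$. The procedure makes at most $p^rs^C$ queries, in at most $s^C$ rounds, of tolerance $s^{-C}$. Its output satisfies $|\widehat{\mathcal A}|\le s^C$ and*

$$\|\boldsymbol\beta_{\widehat{\mathcal A}^c}\|^k\le C\big(\varepsilon/\varepsilon_r^*+s^{-1/2}\big),\qquad\operatorname{err}(\widehat{\boldsymbol\beta})\le C\big(\sqrt\varepsilon+s^{-1}+\|\boldsymbol\beta_{\widehat{\mathcal A}^c}\|\big).$$

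To run the procedure on a random sample from $Q$, answer each round with averages over a fresh batch. By Hoeffding's inequality and a union bound, all answers are valid with probability at least $1-1/p$ if

$$n\ge\delta^{-2}s^k\ell^C\log p\quad\text{under (R)},\qquad n\ge s^C\log p\quad\text{under (J)}.$$

With batches of these sizes, the cost is $p^rs^C\log p$ arithmetic operations. Under (R) with $\delta=1/\ell$, the sample size agrees up to logarithms with that of Chen et al. (2025) for clean data.

**Theorem 5 (The Cost of Robustness).** *Suppose (C1) and (C2) hold, $s\to\infty$ and $\log s=o(\log p)$. Let $\varepsilon=s^{-\kappa}$, where $2\kappa>0$ is fixed and not an integer. Put*

$$r^*=\max(1,\lceil k-2\kappa\rceil)\ \text{ under (R)},\qquad r^*=\max(1,2\lceil k/2-\kappa\rceil)\ \text{ under (J)}.$$

*(i) A procedure with $p^{r^*+o(1)}$ queries of tolerance $s^{-C}$ achieves $|\widehat{\mathcal A}|\le s^C$, $\|\boldsymbol\beta_{\widehat{\mathcal A}^c}\|\to0$ and $\operatorname{err}(\widehat{\boldsymbol\beta})\to0$, uniformly in $\boldsymbol\beta$ and $H$.*

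*(ii) Fix any $L\ge1$ and $\gamma\in(0,1)$. Every procedure that makes at most $p^{r^*-\gamma}$ queries of tolerance $s^{-L}$ and retains $o(p)$ covariates has instances on which $E\|\boldsymbol\beta_{\widehat{\mathcal A}}\|^2\to0$ and $E(\widehat{\boldsymbol\beta}^{\mathrm T}\boldsymbol\beta)^2\to0$.*

## 4. Examples

**Example 1.** Let $Y$ be $Z$ plus independent normal noise, so that $k=1$. Marginal statistics withstand a small constant fraction of outlying responses. If covariates may also be outlying, a fraction $s^{-1/2}(\log s)^2$ defeats every marginal ranking in the sense of Corollary 1. Taking ranks of the covariates does not help.

**Example 2.** Let $Y=\mathbf 1(|Z|>1)$. Then $k=2$, $\Gamma=E|h_2(Z)|$ and $\varepsilon_1=\{2/(es)\}^{1/2}$. To first order, the worst outliers report $Y=0$ when $\sum_{j\in\mathcal A}X_j^2>s$ and $Y=1$ otherwise. Every reported value is 0 or 1, so bounding the response gives no protection.

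**Example 3.** Let $Y=\operatorname{sign}\{Z(Z^2-2\log2)\}$. Integration by parts gives $k=3$ and $\Gamma=2\log2/\sqrt{3\pi}$. Under (R), pairs become necessary at $\varepsilon_1=\sqrt{2/3}\,(\log2)/s$, and triples at $\varepsilon_2=\sqrt{\pi/s}\,\log2$.

Table 1. The exponent $r^*$ in Theorem 5, shown as (R) / (J).

| $k$ | $0<\kappa<\frac12$ | $\frac12<\kappa<1$ | $1<\kappa<\frac32$ | $\frac32<\kappa<2$ | $\kappa>2$ |
|---|---|---|---|---|---|
| 1 | 1 / 2 | 1 / 1 | 1 / 1 | 1 / 1 | 1 / 1 |
| 2 | 2 / 2 | 1 / 2 | 1 / 1 | 1 / 1 | 1 / 1 |
| 3 | 3 / 4 | 2 / 2 | 1 / 2 | 1 / 1 | 1 / 1 |
| 4 | 4 / 4 | 3 / 4 | 2 / 2 | 1 / 2 | 1 / 1 |

## 5. Discussions

In our setting, the three aims of Zhong et al. (2016) are compatible at a small constant level of response contamination when $k=1$. If $k\ge2$, or if covariates can be contaminated, a number of queries linear in $p$ tolerates only a vanishing fraction of outliers.

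The number of queries is not a lower bound on running time. Fast matrix multiplication can find correlated pairs without evaluating each pair (Valiant (2015)), and Pensia (2024) used this for robust sparse mean estimation in subquadratic time. Theorem 5 shows that a polynomial saving over $p^{r^*}$ in our problem must come from outside the query model with tolerance $s^{-O(1)}$.

The upper bounds use independence and normality of the covariates, and we have not extended them to correlated designs. Under (J), the transitions are located only up to logarithms, and the power of $s$ in the sample size is not optimized. Contamination above a small constant level is not treated.

## Appendix: Proof of Theorems

A quantity is *negligible* if it is $O(s^{-m})$ for every $m$. For functions of $\mathbf x$, the symbols $E$ and $\|\cdot\|_q$ refer to $\mathcal N$. For functions of $Y$, they refer to $P_Y$. We use Gaussian hypercontractivity: $\|f\|_q\le(q-1)^{m/2}\|f\|_2$ for $q\ge2$ and polynomials $f$ of degree at most $m$ (Janson (1997, Chap. 5)).

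For bounded $\psi$, we have $E_P\{\psi(Y)\mid\mathbf x\}=\sum_mE(\psi\zeta_m)h_m(Z)$. The Hermite generating function gives

$$h_m(Z)=\sum_{|\alpha|=m}(m!/\alpha!)^{1/2}\boldsymbol\beta^\alpha h_\alpha(\mathbf x),\qquad E_P\{\psi(Y)h_\alpha(\mathbf x)\}=(|\alpha|!/\alpha!)^{1/2}\boldsymbol\beta^\alpha E(\psi\zeta_{|\alpha|}).\tag{A.1}$$

Let $f$ be a polynomial of degree at most $k$, with homogeneous part $f^{\rm top}$ of degree $k$. Since $\zeta_1=\cdots=\zeta_{k-1}=0$, (A.1) gives

$$E_P\{\psi(Y)(f-Ef)\}=\sqrt{k!}\,f^{\rm top}(\boldsymbol\beta)\,E(\psi\zeta_k).\tag{A.2}$$

Given finitely many vectors $\boldsymbol\eta_j=(\eta_{1j},\eta_{2j},\ldots)$ of a common finite length, define $S_\nu$ by

$$\prod_j(1+\mathbf z^{\mathrm T}\boldsymbol\eta_j)=\sum_\nu\mathbf z^\nu S_\nu/\nu!.\tag{A.3}$$

Thus $S_\nu$ is the sum of $\prod_l\eta_{a_lj_l}$ over ordered tuples of $|\nu|$ distinct indices $j_l$, where $(a_l)$ is a fixed list that contains each $a$ exactly $\nu_a$ times.

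### Appendix A. Proof of Theorem 1

Fix an integer $D\ge\max(k,2L+1)$. For $1\le a\le D$, let $\widetilde h_a$ be $h_a(x)\mathbf 1(|x|\le\ell)$ minus its mean. Then $|\widetilde h_a|\le C\ell^a$, and $\|\widetilde h_a-h_a\|_2$ is negligible. In (A.3), take $\eta_{aj}=\widetilde h_a(X_j)/\sqrt s$ for $j\in\mathcal A$.

Write $u\simeq v$ if

$$\max_{|T|\le r}\|E(u-v\mid\mathbf x_T)-E(u-v)\|_1$$

is negligible. If $|\nu|>r$, then $S_\nu\simeq0$, because each of its terms has an independent centered factor outside $T$. Group the terms of (A.1) by the numbers $\nu_a=\#\{j:\alpha_j=a\}$. There are polynomially many terms, so truncation has a negligible effect. For $k\le m\le D$ we obtain

$$h_m(Z)\simeq g_m:=\sum_{\langle\nu\rangle=m,\ |\nu|\le r}s^{-(m-|\nu|)/2}c_\nu S_\nu/\nu!.\tag{A.4}$$

For an array $\mathbf a=(a_\nu)$ indexed by $\nu\in\mathbb N^D$ with $1\le|\nu|\le r$, define the norm $\|\mathbf a\|_*$ as the maximum in (2.1), with $\mathbf a$ in place of $\mathbf c^*$ and $\mathbf G\sim N(\mathbf 0,\mathbf I_D)$. Conditioning on $G_1,\ldots,G_d$ shows that $\|\mathbf c^*\|_*=b_{k,r}$.

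The first lemma replaces a polynomial by a bounded function with almost the same low order marginals. It uses products with imaginary coefficients, a device of Salem and Zygmund (1947).

**Lemma A.1.** *Fix $\mathbf a$ and $B>\|\mathbf a\|_*$. For large $s$ there is a function $u$ of $\mathbf x_{\mathcal A}$ with $|u|\le B$ and $u\simeq\sum a_\nu S_\nu/\nu!$. If $\mathbf a$ depends on $s$ and grows at most polynomially, such a $u$ exists with $|u|\le C\max_\nu|a_\nu|$.*

**Proof of Lemma A.1.** Let $\mathcal K$ be the set of arrays $(E\{U(\mathbf G)\mathrm{He}_\nu(\mathbf G)\})_{1\le|\nu|\le r}$, where $U(\mathbf g)=\sum_l\chi_le^{i\mathbf t_l^{\mathrm T}\mathbf g}$ is a real valued finite sum with $|U|\le1$.

Any function bounded by 1 can be approximated in $L_2(\mathcal N)$ by such sums. Indeed, one first approximates it by a continuous periodic function with a large period, and then takes Fejér means. Hence the support function of $\mathcal K$ at $\boldsymbol\theta$ is $E|\sum\theta_\nu\mathrm{He}_\nu(\mathbf G)|$. Since $\mathcal K$ is convex and finite dimensional, it contains the open unit ball of $\|\cdot\|_*$. There is therefore such a sum $U$ with $\sup|U|<B$ and $E(U\mathrm{He}_\nu)=a_\nu$ for $1\le|\nu|\le r$.

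Put

$$u^0=\sum_l\chi_le^{-\|\mathbf t_l\|^2/2}\prod_{j\in\mathcal A}(1+i\mathbf t_l^{\mathrm T}\boldsymbol\eta_j).$$

We have $E\{e^{i\mathbf t^{\mathrm T}\mathbf G}\mathrm{He}_\nu(\mathbf G)\}=(i\mathbf t)^\nu e^{-\|\mathbf t\|^2/2}$, so (A.3) gives $u^0=\sum_\nu E(U\mathrm{He}_\nu)S_\nu/\nu!$. Thus $u^0$ is real and $u^0\simeq\sum a_\nu S_\nu/\nu!$.

Let $\mathbf W=\sum_j\boldsymbol\eta_j$ and $\boldsymbol\Sigma_s=\sum_j\boldsymbol\eta_j\boldsymbol\eta_j^{\mathrm T}$. As $\|\boldsymbol\eta_j\|\le C\ell^D/\sqrt s$, expansion of the logarithm gives, uniformly in $\mathbf x$,

$$e^{-\|\mathbf t\|^2/2}\prod_j(1+i\mathbf t^{\mathrm T}\boldsymbol\eta_j)=\exp\Big\{i\mathbf t^{\mathrm T}\mathbf W+\tfrac12\mathbf t^{\mathrm T}(\boldsymbol\Sigma_s-\mathbf I)\mathbf t+O(\ell^{3D}/\sqrt s)\Big\}.$$

On the event $\mathcal E=\{\|\boldsymbol\Sigma_s-\mathbf I\|\le s^{-1/4}\}$, it follows that $u^0=U(\mathbf W)+o(1)$ uniformly. Hence $|u^0|\le B$ there. Everywhere, $|u^0|\le\exp(C\ell^{2D})$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le C\exp(-c\sqrt s/\ell^{4D})$. So $E(|u^0|\mathbf 1_{\mathcal E^c})$ is negligible, and $u=u^0\mathbf 1_{\mathcal E}$ proves the first claim.

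The second claim follows by applying the first to each coordinate array and taking linear combinations. ∎

**Lemma A.2.** *For $k\le m\le D$, let $u_m,v_m$ be bounded functions of $\mathbf x_{\mathcal A}$ with $|u_m|\le v_m$, $u_m\simeq g_m$ and $v_m\simeq0$. Let $M$ be the measure with density*

$$\sum_{m=k}^D\{v_m(\mathbf x)|\zeta_m(y)|-u_m(\mathbf x)\zeta_m(y)\}$$

*with respect to $P_Y\otimes\mathcal N$. Then $M$ is nonnegative, with mass $\mu=\sum_mE(v_m)E|\zeta_m|$, and $Q=(P+M)/(1+\mu)$ satisfies (2.2) for large $s$. If the $v_m$ are constants, the $\mathbf x$-marginal of $M$ is $\mu\mathcal N$.*

**Proof of Lemma A.2.** The statements about $M$ follow from $|u_m|\le v_m$ and $E\zeta_m=0$. For $|T|\le r$, the law of $(Y,\mathbf x_T)$ under $P$ has density

$$1+\sum_{m\ge k}\zeta_m(y)E\{h_m(Z)\mid\mathbf x_T\}$$

with respect to $P_Y\otimes\mathcal N$. The $m$th term has $L_2$ norm at most $(r/s)^{m/2}$, so the terms with $m>D$ contribute $O(s^{-(D+1)/2})$. By (A.4), the marginal of $M$ cancels the other terms of the sum, up to a function of $y$ and a negligible $L_1$ error. The marginal density of $P+M$ is therefore within $O(s^{-L-1})$ in $L_1$ of its own average over $\mathbf x_T$. This gives (2.2). ∎

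The law $Q$ in Lemma A.2 has the form (1.2) for every $\varepsilon\ge\mu$, since part of $P$ can be moved into $H$. It also has the stated independence property. It remains to choose $u_m$ and $v_m$.

**Case (a).** The leading part of $g_k$ is

$$g^*=s^{-(k-r)/2}\sum_\nu c_\nu^*S_\nu/\nu!.$$

All coefficients of $g_k-g^*$, and of $g_m$ for $m>k$, are $O(s^{-(k-r+1)/2})$. Apply the first part of Lemma A.1 to $\mathbf c^*$ with $B=(1+\gamma/2)b_{k,r}$, and the second part to the other terms. This gives constant $v_m$ with

$$\mu\le(1+\gamma/2)\varepsilon_r+O(s^{-(k-r+1)/2})\le\varepsilon.$$

**Case (b).** Treat all terms other than $g^*$ as in case (a). Monomials are linearly independent, so there are finitely many points $\mathbf z_l$ in the unit ball of $\mathbb R^k\times\{0\}^{D-k}$, and real numbers $\chi_l$, such that $\sum_l\chi_l\mathbf z_l^\nu=c_\nu^*$ for $1\le|\nu|\le r$. Take $R=c\sqrt s/\ell^k$, with $c$ so small that $|R\mathbf z_l^{\mathrm T}\boldsymbol\eta_j|\le1$ always. For $\mathbf z=\pm\mathbf z_l$, the function

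$$\pi_{\mathbf z}=\prod_j(1+R\mathbf z^{\mathrm T}\boldsymbol\eta_j)=\sum_\nu R^{|\nu|}\mathbf z^\nu S_\nu/\nu!$$

is then a probability density. Put

$$u^*=\sum_l\chi_l\pi_{\mathbf z_l},\qquad v^0=\sum_l|\chi_l|(\pi_{\mathbf z_l}+\pi_{-\mathbf z_l}).$$

We have $|u^*|\le v^0$ and $u^*\simeq R^rs^{(k-r)/2}g^*$.

Only even $|\nu|$ occur in $v^0$. Because $r$ is odd, its coefficients with $|\nu|\le r$ are $O(R^{r-1})$. Lemma A.1 gives $u'\simeq v^0$ with $|u'|\le CR^{r-1}$. Then $v^*=v^0+CR^{r-1}-u'$ satisfies

$$v^*\ge|u^*|,\qquad v^*\simeq0,\qquad Ev^*=O(R^{r-1}).$$

Multiply $u^*$ and $v^*$ by $R^{-r}s^{-(k-r)/2}$, and add them to the functions used for $g_k-g^*$. The total mass is $\mu=O(s^{-(k-r+1)/2}\ell^k)\le\varepsilon$. This proves Theorem 1. ∎

We record a bound for later use. Since $E(\pi_{\mathbf z}\mid\mathbf x_T)\le2^{|T|}$, both constructions satisfy $E(v_m\mid\mathbf x_T)\le C2^{|T|}$ for every $T\subseteq\mathcal A$. By the Cauchy-Schwarz inequality, every function $f$ of $(y,\mathbf x_T)$ satisfies

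$$\int|f|\,dM\le C2^{|T|}\|f\|_{L_2(P_Y\otimes\mathcal N)}.\tag{A.5}$$

### Appendix B. Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** We may assume $rK<p-s$. Break ties with independent uniform variables attached to the tuples. Suppose that the first picked tuple to meet $\mathcal A$ meets it in the set $T$. The same procedure, run only on the columns in $T\cup\mathcal A^c$, makes the same picks up to and including that step. In particular, it picks the smallest element of $T$.

By Theorem 1, the data of this reduced run are within total variation $ns^{-L}$ of data whose columns are independent, identically distributed and independent of the responses. For such data, symmetry bounds the probability of picking a given column by $rK/(p-s)$. There are at most $s^r$ choices of $T$. ∎

**Proof of Theorem 2.** Draw $\mathcal A$ uniformly from the sets of size $s$, and put $\beta_j=s^{-1/2}$ on $\mathcal A$. Let $Q_{\mathcal A}$ be the law of Appendix A, built with $L+r+1$ in place of $L$. If $r=0$, take $M=0$. The law $Q_0=Q_Y\otimes\mathcal N$ does not depend on $\mathcal A$.

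Fix a query $\varphi$. For each $y$, let $\varphi=\sum_T\varphi_T(y,\mathbf x_T)$ be its Hoeffding decomposition under $\mathcal N$. Then $|\varphi_T|\le2^{|T|}$ and $\sum_T\|\varphi_T\|^2\le1$, with norms in $L_2(P_Y\otimes\mathcal N)$. Integrating out $\mathbf x_{\mathcal A^c}$ gives

$$E_{Q_{\mathcal A}}\varphi-E_{Q_0}\varphi=\sum_{\emptyset\ne T\subseteq\mathcal A}E_{Q_{\mathcal A}}\varphi_T.$$

By (2.2), the terms with $|T|\le r$ contribute $O(s^{-L-1})$.

Let $\varphi^+$ be the sum of the $\varphi_T$ with $T\subseteq\mathcal A$ and $|T|>r$. The sum over all $T\subseteq\mathcal A$ is bounded by 1, so $|\varphi^+|\le Cs^r$. With $t=s^{(L+r+1)/t_0}$, (C2) and Markov's inequality give

$$|E_P\varphi^+|\le t\|\varphi^+\|+Cs^rP(\Lambda>t)\le t\|\varphi^+\|+Cs^{-L-1}.$$

Together with (A.5), this yields

$$|E_{Q_{\mathcal A}}\varphi-E_{Q_0}\varphi|\le Cs^{-L-1}+Ct\,\Xi,\qquad\Xi=\sum_{T\subseteq\mathcal A,\ |T|>r}2^{|T|}\|\varphi_T\|.$$

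We have $\sum_{T\subseteq\mathcal A}s^{-|T|}\le e$ and $\Pr(T\subseteq\mathcal A)\le(s/p)^{|T|}$. For $p\ge4s^2$, the Cauchy-Schwarz inequality therefore gives

$$E(\Xi^2)\le e\sum_{|T|>r}(4s)^{|T|}(s/p)^{|T|}\|\varphi_T\|^2\le e(4s^2/p)^{r+1}.$$

Hence $\Pr(|E_{Q_{\mathcal A}}\varphi-E_{Q_0}\varphi|>s^{-L})\le s^C/p^{r+1}$. For $p<4s^2$, this bound is trivial after enlarging $C$.

Answer each query by $E_{Q_0}\varphi$ when that is valid, and by its true mean otherwise. Compare this with the run in which every answer is $E_{Q_0}\varphi$. The queries and output of the latter run are independent of $\mathcal A$, so the runs differ with probability at most $Ns^C/p^{r+1}$. An output independent of $\mathcal A$ satisfies

$$E\|\boldsymbol\beta_{\widehat{\mathcal A}}\|^2\le K/p,\qquad E(\widehat{\boldsymbol\beta}^{\mathrm T}\boldsymbol\beta)^2\le E\|\widehat{\boldsymbol\beta}_{\mathcal A}\|^2=s/p.$$

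The asserted bound thus holds on average over $\mathcal A$, and hence for some $\mathcal A$. ∎

### Appendix C. Proof of Theorem 3

Among step functions with jumps in $\mathcal Y$, constant on intervals $(y',y]$ and bounded by 1, let $\psi$ maximize $\Gamma_s=E(\psi\zeta_k)$. Continuous compactly supported functions are dense in $L_2(P_Y)$, so $\Gamma_s\to\Gamma$. The function $\psi$ is a combination of the $\mathbf 1(Y\le y)$, $y\in\mathcal Y$, with coefficients bounded by 2. Note also that $\|h_\alpha(\bar{\mathbf x})-h_\alpha(\mathbf x)\|_2$ is negligible, uniformly in $|\alpha|\le2k^2$.

**The size of the output.** Under (R), $\mathbf x$ is normal under $Q$. Bessel's inequality gives

$$\sum_\alpha[E_Q\{\mathbf 1(Y\le y)h_\alpha(\mathbf x)\}]^2\le1.$$

When $w=1$, each estimate is within $\lambda/2$ of the corresponding expectation in this sum. At most $4/\lambda^2<N_0$ indices are therefore flagged at each $y$ in any step. So Step 1 ends after one round with $w=1$, and $|\widehat{\mathcal A}|\le8kJ/\lambda^2$. The three steps use at most $CJp^r$, $Jp(|V|+1)^{k-1}$ and $J|\widehat{\mathcal A}|^k$ queries, respectively.

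**The basic inequality.** Suppose $f$ is a combination of $h_\alpha$ that are supported in $\mathcal A$, have order at most $t$, and were examined but not flagged at any $y$. Each satisfies $|E_Q(\psi h_\alpha)|\le4J\lambda=4\delta s^{-k/2}$, and there are at most $Cs^t$ of them. Also $|E_H(\psi f)|\le E|f|$ under (R). Hence

$$(1-\varepsilon)|E_P(\psi f)|\le\varepsilon E|f|+C\delta s^{-(k-t)/2}\|f\|_2.\tag{C.1}$$

**Lemma C.1.** *Under the assumptions of Theorem 3, $\|\boldsymbol\beta_V\|\ge c$.*

**Proof of Lemma C.1.** Put $\mathcal B=\mathcal A\setminus V$ and $\rho=\|\boldsymbol\beta_{\mathcal B}\|$. We may assume $\rho>0$. Let $\mathbf u=\boldsymbol\beta_{\mathcal B}/\rho$ and $m_d=\sum_ju_j^{2d}$, and define

$$f_0=m_d^{-1/2}\Big\{\sum_{j\in\mathcal B}u_j^dh_d(X_j)\Big\}(\mathbf u^{\mathrm T}\mathbf x_{\mathcal B})^{r-1}.\tag{C.2}$$

This polynomial has degree $k$, and each of its monomials involves at most $r$ covariates, all in $\mathcal B$. Hölder's inequality and hypercontractivity give $\|f_0\|_2\le C$. By (A.2),

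$$E_P\{\psi(f_0-Ef_0)\}=\Gamma_s(k!/d!)^{1/2}\rho^km_d^{1/2}.\tag{C.3}$$

Thus (C.1) gives

$$\rho^km_d^{1/2}\le C(\varepsilon+\delta s^{-(k-r)/2}).\tag{C.4}$$

If $r=k$, then $m_d=1$, and $\rho\le1/2$ for small $\bar\varepsilon$ and large $s$.

Now let $r<k$, so that $d\ge2$. If the lemma fails, there is a sequence of instances with $s\to\infty$ and $\rho\to1$. Along it, (C.4) gives $m_d\le Cs^{-(d-1)}$. Therefore

$$\max_j|u_j|^a\le Cs^{-a(d-1)/(2d)}\le Cs^{-(a-1)/2},\qquad2\le a\le d.$$

For $1\le a\le d$ and $j\in\mathcal B$, put

$$q_{aj}=\frac{|u_j|^{\max(a,2)}}{\sum_{i\in\mathcal B}|u_i|^{\max(a,2)}},\qquad v_{aj}=s^{-(a-1)/2}\frac{q_{aj}}{u_j^a}.$$

For $a\ge2$ we have $\sum_i|u_i|^a\ge s^{1-a/2}$. It follows that all $q_{aj}$ are $O(s^{-1/2})$, that $v_{1j}=u_j$, and that $|v_{aj}|\le s^{-1/2}$ for $a\ge2$. In particular, $\max|v_{aj}|\to0$. Passing to a subsequence, assume $\sum_jv_{aj}^2\to\sigma_a^2$ with $0\le\sigma_a\le1$.

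Use (A.3) with $\eta_{aj}=v_{aj}h_a(X_j)$, $j\in\mathcal B$. Let $\boldsymbol\theta$ attain the maximum in (2.1), and put $f=\sum\theta_\nu S_\nu$. Then $\|f\|_2\le C$, and (C.1) applies with $t=r$. By (A.1),

$$E_P(\psi S_\nu)=E(\psi\zeta_{\langle\nu\rangle})\,c_\nu\,\rho^{\langle\nu\rangle}s^{-(\langle\nu\rangle-|\nu|)/2}\sum_{j_l\ \rm distinct}\prod_lq_{a_lj_l}.$$

The last sum tends to 1, because each $(q_{aj})_j$ is a probability vector whose largest entry tends to 0. Terms with $\langle\nu\rangle<k$ vanish. Among the others, only those with $\langle\nu\rangle=k$ and $|\nu|=r$ are of order $s^{-(k-r)/2}$. Thus

$$E_P(\psi f)=\{1+o(1)\}\varepsilon_r.\tag{C.5}$$

We next bound $E|f|$ by the usual limit argument for symmetric statistics (Dynkin and Mandelbaum (1983)). Lyapunov's theorem shows that $\mathbf W=\sum_j\boldsymbol\eta_j$ converges in law to $(\sigma_aG_a)_{a\le d}$. By Chebyshev's and Markov's inequalities, $\sum_j\boldsymbol\eta_j\boldsymbol\eta_j^{\mathrm T}\to\operatorname{diag}(\sigma_a^2)$ and $\sum_j\|\boldsymbol\eta_j\|^3\to0$ in probability. Hence

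$$\prod_j(1+\mathbf z^{\mathrm T}\boldsymbol\eta_j)-\exp\Big(\mathbf z^{\mathrm T}\mathbf W-\tfrac12\sum_a\sigma_a^2z_a^2\Big)\to0$$

in probability, uniformly on the complex unit polydisc. By Cauchy's formula for the coefficients, $f$ converges in law to

$$\sum_\nu\theta_\nu\boldsymbol\sigma^\nu\mathrm{He}_\nu(\mathbf G)=E\Big\{\sum_\nu\theta_\nu\mathrm{He}_\nu(\mathbf G')\,\Big|\,\mathbf G\Big\}.$$

Here $G_a'=\sigma_aG_a+(1-\sigma_a^2)^{1/2}G_a''$, and $\mathbf G''$ is an independent copy of $\mathbf G$. By Jensen's inequality and (2.1), this limit has $L_1$ norm at most 1. Since $\|f\|_2$ is bounded, $E|f|\le1+o(1)$.

Now (C.1), (C.5) and $\delta\to0$ give $\varepsilon\ge\{1-o(1)\}\varepsilon_r$. This contradicts $\varepsilon\le(1-\gamma)\varepsilon_r$. ∎

**Completion.** Put $\mathcal B'=\mathcal A\setminus\widehat{\mathcal A}$, and suppose it is not empty. Take

$$f=h_{k-1}\Big(\frac{\boldsymbol\beta_V^{\mathrm T}\mathbf x_V}{\|\boldsymbol\beta_V\|}\Big)\frac{\boldsymbol\beta_{\mathcal B'}^{\mathrm T}\mathbf x_{\mathcal B'}}{\|\boldsymbol\beta_{\mathcal B'}\|}.$$

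Then $\|f\|_2=1$, and every Hermite term of $f$ was examined and not flagged in Step 2. By (A.2),

$$E_P(\psi f)=\Gamma_s\sqrt k\,\|\boldsymbol\beta_V\|^{k-1}\|\boldsymbol\beta_{\mathcal B'}\|.$$

Lemma C.1 and (C.1) with $t=k$ give $\|\boldsymbol\beta_{\widehat{\mathcal A}^c}\|\le C(\varepsilon+\delta)$.

**Lemma C.2.** *Under (R) or (J), suppose $|\widehat{\mathcal A}|\le s^C$ and the final weight in Step 3 satisfies*

$$\big\|E_Q\{w\mathbf 1(Y\le y)\boldsymbol\xi\}-(1-\varepsilon)E_P\{\mathbf 1(Y\le y)\boldsymbol\xi\}\big\|\le\Delta,\qquad y\in\mathcal Y.$$

*Then $\operatorname{err}(\widehat{\boldsymbol\beta})\le C(\Delta+\delta+\|\boldsymbol\beta_{\widehat{\mathcal A}^c}\|)$.*

**Proof of Lemma C.2.** Put $m(y)=E\{\mathbf 1(Y\le y)\zeta_k\}$. This function is right continuous and not identically zero, so $\max_{\mathcal Y}|m(y)|\ge c$ for large $s$.

By (A.1), the vector of utilities at $y$ is $\mathbf t_y^0+\mathbf e_y$, where $t^0_{y,\alpha}=(1-\varepsilon)m(y)(k!/\alpha!)^{1/2}\boldsymbol\beta^\alpha$ and $\|\mathbf e_y\|\le\Delta+\delta$. The extra $\delta$ covers clipping. The vector $\mathbf t^0_y$ has at most $s^k$ nonzero entries. At these entries, the error after thresholding is at most $|e_{y,\alpha}|+2\lambda$. At the others, it is at most $2|e_{y,\alpha}|$. Hence $\|\mathbf t_y-\mathbf t_y^0\|\le C(\Delta+\delta)$.

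The map from vectors to tensors is an isometry, and it sends $\mathbf t_y^0$ to $(1-\varepsilon)m(y)\boldsymbol\beta_{\widehat{\mathcal A}}^{\otimes k}$. We may assume that $\Delta+\delta+\|\boldsymbol\beta_{\widehat{\mathcal A}^c}\|$ is below a small constant, since the claim is otherwise trivial. The chosen $y$ then has $|m(y)|\ge c/2$.

A perturbation of norm $\Delta'$ moves the leading singular vector of a rank one matrix of norm $\sigma$ by at most $C\Delta'/\sigma$, up to sign (Wedin (1972)). So $\widehat{\boldsymbol\beta}$ is within $C(\Delta+\delta)$ of $\pm\boldsymbol\beta_{\widehat{\mathcal A}}/\|\boldsymbol\beta_{\widehat{\mathcal A}}\|$. The latter vector is within $2\|\boldsymbol\beta_{\widehat{\mathcal A}^c}\|$ of $\pm\boldsymbol\beta$. ∎

Under (R), Bessel's inequality for $H$ allows $\Delta=2\varepsilon$. This completes the proof of Theorem 3. ∎

### Appendix D. Proofs of Theorems 4 and 5

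**Proof of Theorem 4.** We first show that Step 1 ends quickly and discards almost no clean mass. At each repetition, $E_Q(w\Phi)\ge3\lambda/4$ and $|\Phi|\le K_0$. The update therefore lowers $E_Qw$ by at least $\lambda/(4K_0)$, so there are at most $4K_0/\lambda$ repetitions.

Orthonormality of the $h_\alpha$ and the negligible clipping error give $E_P\Phi^2\le4/N_0$. Hence $P(\Phi>\lambda/4)\le64/(N_0\lambda^2)$, and the final weight satisfies

$$E_P(1-w)\le256K_0/(N_0\lambda^3)\le\lambda/K_0.$$

At the end, $|V|\le rJN_0\le s^C$.

Let $H'$ be the measure $\varepsilon w\,dH$, whose mass is at most $\varepsilon$. Define $\mathcal B$, $\rho$, $\mathbf u$ and $\psi$ as in Appendix C, and assume $\rho>0$. Every examined $\alpha$ supported in $\mathcal B$ is unflagged in the last round. For such $\alpha$ and all $y\in\mathcal Y$,

$$\Big|(1-\varepsilon)E_P\{\mathbf 1(Y\le y)h_\alpha(\mathbf x)\}+\int\mathbf 1(Y\le y)h_\alpha(\bar{\mathbf x})\,dH'\Big|\le3\lambda.$$

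Put $\delta'=\delta s^{-(k-r)/2}$. Let $f$ be a polynomial in $\mathbf x_{\mathcal B}$ of degree at most $2k^2$, each of whose monomials involves at most $r$ covariates. Summing as in (C.1), we get

$$\Big|(1-\varepsilon)E_P\{\psi'(f-Ef)\}+\int\psi'\{f(\bar{\mathbf x})-Ef\}\,dH'\Big|\le C\delta'\|f\|_2,\qquad\psi'\in\{1,\psi\}.\tag{D.1}$$

Suppose $r$ is even. Let $f_1,f_2$ be polynomials in $\mathbf x_{\mathcal B}$ of degree at most $k$, with $\|f_i\|_2\le C$ and at most $r/2$ covariates in each monomial. Apply (D.1) with $\psi'=1$ and $f=f_i^2$. By hypercontractivity,

$$\int f_i(\bar{\mathbf x})^2\,dH'\le C(\varepsilon+\delta').$$

Now apply (D.1) with $\psi'=\psi$ and $f=f_1f_2$, and use the Cauchy-Schwarz inequality under $H'$. This gives

$$|E_P[\psi\{f_1f_2-E(f_1f_2)\}]|\le C(\varepsilon+\delta').\tag{D.2}$$

If $r\le k$, the polynomial (C.2) is such a product, with $f_2=(\mathbf u^{\mathrm T}\mathbf x_{\mathcal B})^{r/2}$. Since $m_d\ge s^{-(k-r)}$, (C.3) and (D.2) give $\rho^k\le C(\varepsilon/\varepsilon_r^*+\delta)$.

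If $r=k+1$, take $f_1=(\mathbf u^{\mathrm T}\mathbf x_{\mathcal B})^{(k+1)/2}$ and $f_2=(\mathbf u^{\mathrm T}\mathbf x_{\mathcal B})^{(k-1)/2}$. Then (A.2) and (D.2) give $\rho^k\le C(\varepsilon+\delta\sqrt s)$.

If $r=1$, apply (D.1) to $f=h_k(X_j)$ for $j\in\mathcal B$. As $|f(\bar{\mathbf x})|\le C\ell^k$, we get $|\beta_j|^k\le C(\varepsilon\ell^k+\delta')$. Hence

$$\rho^k\le s^{k/2}\max_{j\in\mathcal B}|\beta_j|^k\le C(\varepsilon/\varepsilon_1^*+\delta\sqrt s).$$

With $\delta=1/s$, this proves the screening bound in all cases.

It remains to analyze Step 3. We have $\|\boldsymbol\xi\|^2\le K_1$, and $E_P(\mathbf v^{\mathrm T}\boldsymbol\xi)^2\le2$ for every unit vector $\mathbf v$. Each update removes at least $4/K_1$ of mass from $Q$, of which at most $2/K_1$ comes from $(1-\varepsilon)P$. There are thus at most $K_1/4$ updates, and

$$(1-\varepsilon)E_P(1-w)\le\varepsilon E_H(1-w)\le\varepsilon.$$

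At the end, $E_Q\{w(\mathbf v^{\mathrm T}\boldsymbol\xi)^2\}\le6$ for every unit $\mathbf v$. Apply the Cauchy-Schwarz inequality to the remaining outliers and to the removed clean mass. It shows that Lemma C.2 holds with $\Delta=\sqrt{6\varepsilon}+\sqrt{2\varepsilon}$. All matrices in this step have dimension and entries at most $s^C$, so $s^C$ queries of tolerance $s^{-C}$ suffice. ∎

**Proof of Theorem 5.** For (i), take $r=r^*$ and $\delta=1/s$. Under (R), we have $r^*\le k$ and $\varepsilon=o(s^{-(k-r^*)/2})$, so Theorem 3 applies. Under (J), we have $r^*\le k+1$ and $\varepsilon=o(\varepsilon^*_{r^*})$, so Theorem 4 applies. In both cases $s^C=p^{o(1)}$.

For (ii), apply Theorem 2 with $r=r^*-1$. If $r^*=1$, this is the case $r=0$. Otherwise, under (R) we have $r<k-2\kappa$, so the condition of Theorem 1(a) holds for large $s$. Under (J), $r$ is odd and $r-1<k-2\kappa$, so the condition of Theorem 1(b) holds for large $s$. The bound of Theorem 2 is then $o(1)+s^Cp^{-\gamma}=o(1)$. ∎
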